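\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\MI}{\mathsf I}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{DEF}[thm]{Definition}
\numberwithin{equation}{section}

\title{The Order of the Semirandom Weak Recovery Threshold in Multi-Layer Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weak recovery of two communities from $L$ sparse networks, each generated from its own noisy copy of the labels. If the copies have correlation $\rho$ with the truth and every network has signal-to-noise ratio $s$, then Gong, Huang and Li showed that the threshold is $s=1/(1+(L-1)\rho^4)$. We determine how much of this gain survives a monotone adversary, who may add edges inside the communities of each layer and delete edges between them. For every fixed $L$ and every constant average degree at least one, the threshold becomes
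\[
s\asymp \frac1L+(1-\rho)^2\log\frac e\rho ,
\]
with universal constants. The cost of monotone changes is therefore unbounded, whereas it is a bounded factor in the usual single-layer model.

When $s$ is below a small multiple of the second term, the adversary can leave each layer with only $o(n)$ information about the $n$ labels. No fixed number of such layers then improves the threshold of an accompanying Gaussian covariate matrix. For fixed edge contrast and large degree, we also find the exponential rate of the critical correlation. The main lower bound comes from a martingale construction that makes a block model close to an Erd\H{o}s--R\'enyi graph. The matching upper bounds use exponential-time estimators.
\end{abstract}

\tableofcontents

\section{Introduction}

Several networks on the same subjects can reveal a community structure that none of them reveals alone. The multi-layer stochastic block model (SBM) of Chen, Liu and Ma \cite{CLM22} describes this situation while allowing the networks to disagree: each layer uses an independently perturbed copy of a global labeling. Gong, Huang and Li \cite{GHL26} found the sharp recovery threshold of this model at constant average degree, with or without high-dimensional covariates. Their threshold adds one term for each layer. In particular, enough layers compensate for any weak signal and any amount of label noise short of independence.

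This conclusion assumes that the edge probabilities are exactly those of the model. A standard way to relax the assumption is to admit a \emph{monotone adversary} \cite{BS95,FK01}, whose changes all appear to strengthen the communities. For a single SBM, Moitra, Perry and Wein \cite{MPW16} showed that such changes move the threshold, but by at most a constant factor. One might hope that the threshold of \cite{GHL26} is robust in the same sense. We show that it is not, and we find what replaces it.
\begin{itemize}
\item We construct monotone adversaries that remove essentially all information about the global labels from a layer. Adding more layers of the same kind does not help.
\item We give robust estimators that match this lower bound up to universal constants, simultaneously in the number of layers, the label noise and the average degree $\lambda\ge1$.
\end{itemize}

\subsection{Semirandom multi-layer SBMs and main results}

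\begin{DEF}[Contextual multi-layer SBM]\label{def-model}
Fix $L\in\mathbb N$, $\rho\in(0,1]$, $\lambda\ge1$, $\epsilon\in(0,1)$, $\mu\ge0$ and $\gamma>0$. Put $a=(1+\epsilon)\lambda$ and $b=(1-\epsilon)\lambda$. Sample $\bm x\in\{\pm1\}^n$ uniformly. For $1\le\ell\le L$ let $\bm x_\ell=\bm x\odot\bm z_\ell$, where the $\bm z_\ell(i)$ are i.i.d.\ signs of mean $\rho$. Given the labels, each pair $\{i,j\}$ is independently an edge of $\bm G_\ell$, with probability $a/n$ if $\bm x_\ell(i)=\bm x_\ell(j)$ and $b/n$ otherwise. The covariates are
\[
\bm Y=\sqrt{\mu/n}\,\bm x\bm u^\top+\bm Z\in\mathbb R^{n\times p},\qquad n/p=\gamma,
\]
where $\bm u$ and $\bm Z$ have independent standard normal entries. All parameters stay fixed as $n\to\infty$.
\end{DEF}

\begin{DEF}[Monotone adversary]
A monotone adversary sees the labels and the data, and replaces each $\bm G_\ell$ by a graph $\bm G'_\ell$. It may add any edges $\{i,j\}$ with $\bm x_\ell(i)=\bm x_\ell(j)$ and delete any edges with $\bm x_\ell(i)\ne\bm x_\ell(j)$. It may use randomness. It changes neither the labels nor $\bm Y$.
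\end{DEF}

Thus each layer is an ordinary semirandom SBM with respect to its own labels. Following \cite{GHL26}, we measure an estimator $\mathcal X(\bm Y,\bm G'_1,\dots,\bm G'_L)\in\mathbb R^{n\times n}$ by its \emph{correlation} $\langle\mathcal X,\bm x\bm x^\top\rangle/(n\|\mathcal X\|_{\rm F})$.

\begin{DEF}
Robust weak recovery is \emph{possible} if one estimator, which may use the parameters, has expected correlation $\Omega(1)$ against all monotone adversaries. It is \emph{impossible} if there is a monotone adversary against which every estimator has expected correlation at most $o(1)$.
\end{DEF}

Define
\begin{equation}\label{eq-sD}
s=\epsilon^2\lambda,\qquad D=\tfrac12(\sqrt a-\sqrt b)^2=\lambda\big(1-\sqrt{1-\epsilon^2}\big),\qquad\text{so that}\quad s/2\le D\le s .
\end{equation}
Without an adversary, the threshold of \cite[Theorem 1.5]{GHL26} is $F=1$, where
\[
F=\max\Big\{\frac{\mu^2}\gamma,\ s,\ \frac{\mu^2}\gamma+\frac{L\rho^4s}{1-(1-\rho^4)s}\Big\}.
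\]
Without covariates it reduces to $s=1/(1+(L-1)\rho^4)$. Our main result gives its semirandom counterpart.

\begin{thm}\label{thm-main}
There are universal constants $0<c<C$ with the following property. Consider Definition~\ref{def-model} with $\mu=0$, and let
\[
\Psi=\frac1L+(1-\rho)^2\log\frac e\rho .
\]
Robust weak recovery is impossible if $s\le c\Psi$ and possible if $s\ge C\Psi$.
\end{thm}

The second term of $\Psi$ comes from a statement about one layer.

\begin{thm}[Erasing a layer]\label{thm-erase}
There is a universal $c_1>0$ with the following property. Suppose that $\lambda\ge1$ and that
\[
{\rm(i)}\ \ s\le c_1(1-\rho)^2\log\frac e\rho\qquad\text{or}\qquad{\rm(ii)}\ \ \rho\le\lambda^{-3/2}e^{-D-4}.
\]
Then a monotone adversary that uses only $(\bm x,\bm x_\ell,\bm G_\ell)$ can make the mutual information $\MI(\bm x;\bm G'_\ell)$ equal to $o(n)$. Consequently, if $\mu^2/\gamma<1$, robust weak recovery is impossible for every fixed $L$.
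\end{thm}

Condition (ii) has the correct exponent.

\begin{thm}\label{thm-one}
If $\rho\ge e^{-D+4}$, then robust weak recovery is possible from one layer.
\end{thm}

\begin{remark}
Take $\mu=0$. Up to constants, the ratio between the semirandom and random thresholds is $\Psi\cdot(1+(L-1)\rho^4)$. It is bounded when $\rho=1$. For every fixed $\rho<1$ it grows linearly in $L$. If the flip probability $\eta=(1-\rho)/2$ is small, additional layers improve the order of the robust threshold only until $L\asymp\eta^{-2}$.
\end{remark}

\begin{remark}
Under (i) or (ii), $F$ can be made arbitrarily large by increasing $L$. The robust threshold nevertheless stays at $\mu^2/\gamma=1$, the threshold for $\bm Y$ alone \cite{BBP05}. The proof also allows the layers to have different parameters, provided each satisfies (i) or (ii).
\end{remark}

\begin{remark}
Without an adversary, a layer with $s>1$ gives weak recovery for every $\rho>0$. With an adversary and no covariates, Theorems~\ref{thm-erase} and~\ref{thm-one} locate the transition at
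\[
\log(1/\rho)=D+O(1+\log\lambda)
\]
for every $L$. For fixed $\epsilon$ and $\lambda\to\infty$, the right side is $(1+o(1))D$. Below the transition it can happen that $99\%$ of each $\bm x_\ell$ is recoverable while $\bm x$ is hidden.
\end{remark}

\subsection{Discussions and other related works}

\noindent{\bf Multi-layer SBMs.} Error rates at high signal-to-noise ratio were obtained in \cite{CLM22}. Weak recovery at diverging degree was studied in \cite{MN23,YLS25}, and at constant degree in \cite{GHL26}. Later work gives low-degree lower bounds with many layers and communities \cite{Li26}, and spectral thresholds for Gaussian multi-view models \cite{YSL26}. These thresholds concern models without an adversary.

\medskip
\noindent{\bf Monotone adversaries.} The closest earlier work is \cite{MPW16}. For every degree greater than one, it gives an adversary that defeats recovery somewhere above the Kesten--Stigum threshold $s=1$. It also shows that, for $a>20$, a semidefinite program succeeds once $s$ exceeds a constant. Perry and Wein \cite{PW15} observed that monotone changes can move the exact recovery threshold by making two communities interact alike with a third. Robust algorithms for a single SBM appear in \cite{DdNS21,LM22}.

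Our adversaries exploit the label noise. Call $i$ \emph{flipped} in layer $\ell$ if $\bm z_\ell(i)=-1$. A permitted new edge between a flipped and an unflipped vertex joins opposite global communities, so it can cancel signal. The difficulty is to cancel all of the signal. Any residue of order $n$ in the information could accumulate over the layers, so even a small positive fraction of exceptional vertices must be handled.

\medskip
\noindent{\bf Steering beliefs.} We give each vertex a belief about its own label and tilt the edge rates so that the belief evolves as a martingale. The update has the linear-tilt form used in localization schemes \cite{CE22}. A vertex whose belief is nearly certain cannot absorb more signal, so the less certain endpoint of each pair absorbs it. This rule keeps almost all beliefs away from $0$ and $1$. The likelihood ratio of the resulting graph is a weighted count of fixed points of a random directed network, and its second moment is polynomial in $n$.

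\medskip
\noindent{\bf Robust estimators.} Theorem~\ref{thm-one} adapts the likelihood union bound of \cite{ZZ16}. For $\rho$ near one we treat flipped vertices as corrupted nodes. The degree estimates for node corruptions in \cite{AJK22,CDHT25} lose a logarithmic factor, which we cannot afford. We use a statistic that is Lipschitz under vertex changes, as in node privacy \cite{KNRS13}, and average it over several levels of added noise.

\medskip
\noindent{\bf Open problems.} Our estimators take exponential time. We do not know whether $s\ge C\Psi$ suffices in polynomial time, so the absence of a computational gap proved in \cite{GHL26} remains open in the semirandom model. The sharp constant at fixed $\rho$ and the case of $L$ growing with $n$ are also open.

\subsection{Notation and paper organization}

Logarithms are natural, $\KL$ denotes relative entropy, and $\mathcal G(N,q)$ is the Erd\H{o}s--R\'enyi law. The symbols $c,C,c_i,C_i$ denote universal constants. Asymptotic notation refers to $n\to\infty$ and may depend on the fixed parameters. When discussing one layer we write $(\sigma,z,G)$ for $(\bm x_\ell,\bm z_\ell,\bm G_\ell)$. A pair is \emph{internal} if its endpoints have the same $\sigma$-label, and \emph{crossing} otherwise. We use repeatedly that the Hellinger affinity of $\mathrm{Ber}(a/n)$ and $\mathrm{Ber}(b/n)$ is
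\begin{equation}\label{eq-affinity}
\sqrt{ab}/n+\sqrt{(1-a/n)(1-b/n)}=1-D/n+O(n^{-2}).
\end{equation}

Section~\ref{sec-lower} proves the lower bounds, assuming Proposition~\ref{prop-steer}. Section~\ref{sec-upper} gives the estimators. Section~\ref{sec-steer} proves Proposition~\ref{prop-steer}. Appendix~\ref{sec-app} contains a standard second moment argument.

\section{Information-theoretic lower bound}\label{sec-lower}

We first record how an information bound rules out recovery. The proof is in Appendix~\ref{sec-app}.

\begin{lemma}\label{lem-info}
\emph{(a)} Suppose that $\mu^2/\gamma<1$, that $W$ is independent of $\bm Y$ given $\bm x$, and that $\MI(\bm x;W)=o(n)$. Then every estimator based on $(\bm Y,W)$ has expected correlation at most $o(1)$.

\emph{(b)} If $Ls<1$, the same holds for every estimator based on $\bm G_1,\dots,\bm G_L$.
\end{lemma}

Two of our constructions begin by setting aside vertices whose labels say nothing about $\bm x$. Given $\alpha\in[\rho,1]$ and $\rho<1$, put each vertex $j$ in $\sB$ independently with probability $(1-\alpha)/(1+\rho z_j)$. Let $\sC=[n]\setminus\sB$ and $\sB_\pm=\{j\in\sB:\sigma_j=\pm1\}$. For $t=\pm1$,
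\begin{equation}\label{eq-split}
\Pb(j\in\sB,\,z_j=t)=\frac{1-\alpha}2,\qquad \Pb(j\in\sC,\,z_j=t)=\frac{\alpha+\rho t}2 .
\end{equation}
Hence $(\sB_+,\sB_-)$ is independent of $\bm x$. Also, $\sigma$ is uniform and independent of $(z,\sB)$.

\subsection{Hiding the correlation in tied vertices}

\begin{proposition}\label{prop-tie}
Under condition {\rm(ii)}, a monotone adversary achieves $\MI(\bm x;G')=o(n)$.
\end{proposition}

\begin{proof}
Use \eqref{eq-split} with $\alpha=1/(2\lambda)$, which exceeds $\rho$. Call $j\in\sC$ \emph{eligible} if it has no internal edge to $\sC$ and has equally many neighbors in $\sB_+$ and $\sB_-$. The probability that a vertex of $\sC$ is eligible tends to
\[
q=e^{-\alpha a/2}\,\Pb\big(\mathrm{Poi}(\tfrac{(1-\alpha)a}2)=\mathrm{Poi}(\tfrac{(1-\alpha)b}2)\big)
=e^{-\alpha a/2}e^{-(1-\alpha)D}\sum_{k\ge0}\Pb(\mathrm{Poi}(g)=k)^2,
\]
where the Poisson variables are independent and $g=(1-\alpha)\sqrt{ab}/2\le\lambda/2$. By Chebyshev's inequality, $\mathrm{Poi}(g)$ puts mass at least $3/4$ on at most $4\sqrt g+1$ integers. The last sum is therefore at least $1/(7\sqrt\lambda)$, and
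\[
\frac{\alpha q}2\ge\frac{e^{-D-1/2}}{28\lambda^{3/2}}\ge\rho .
\]
Put each eligible unflipped vertex in a set $\sA$, independently with probability $2\rho/(q(\alpha+\rho))\le1$. Let $G'$ consist of all internal pairs in $[n]\setminus\sA$, together with the edges of $G$ between $\sA$ and $\sB$. This change is monotone, because every internal edge of $G$ at $\sA$ leads to $\sB$.

Let $\omega_j=*$ for $j\in\sA$. For $j\notin\sA$, let $\omega_j$ record $\sigma_j$ and which of $\sB,\sC$ contains $j$. Given $(\bm x,z,\sB,\sA)$, the neighborhoods in $\sB$ of the vertices of $\sA$ are independent and are conditioned only on being tied. A set with $k$ vertices in each of $\sB_\pm$ has probability proportional to
\[
\Big(\frac{ab}{(n-a)(n-b)}\Big)^k,
\]
whatever the label of the vertex. Thus $\bm x\to\omega\to G'$ is a Markov chain.

Given $(\sigma,z,\sB)$, the eligibility events of two vertices share only one potential edge, so their covariance is $O(1/n)$. It follows that the empirical distribution of $(\bm x(j),\omega_j)$ converges in probability. For each value of $\bm x(j)$, the limit gives mass $\rho/2$ to $*$, mass $(1-\alpha)/4$ to each of the two symbols from $\sB$, and mass $(\alpha-\rho)/4$ to each of the two symbols from $\sC$. The limit is therefore a product measure with uniform first marginal.

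By exchangeability, given $\omega$ and this empirical distribution, $\bm x$ is uniform over the compatible sequences. With high probability their number is $2^{n-o(n)}$. Hence the conditional entropy of $\bm x$ given $\omega$ is $n\log2-o(n)$, and $\MI(\bm x;G')\le\MI(\bm x;\omega)=o(n)$.
\end{proof}

\subsection{Hiding a block model in an Erd\H{o}s--R\'enyi graph}

The next proposition is the main tool of the paper. Put
\[
h(v)=v^{-2}+(1-v)^{-2},\qquad c_0=10^{-6}.
\]

\begin{proposition}\label{prop-steer}
Fix $\lambda\ge1$, $\epsilon\le1/10$ and $\delta>0$. The following holds for all $n\ge n_0(\lambda,\epsilon,\delta)$. Let $N\le n$, and let $\pi_1,\dots,\pi_N\in(0,1)$ satisfy
\begin{equation}\label{eq-slack}
\frac sn\sum_{j=1}^Nh(\pi_j)\le c_0 .
\end{equation}
Let $\sigma_1,\dots,\sigma_N$ be independent signs with $\Pb(\sigma_j=1)=\pi_j$. Let $G$ be the block model on $[N]$ with labels $\sigma$ and edge probabilities $a/n$ and $b/n$. Then there is a randomized monotone change $(\sigma,G)\mapsto G'$ such that
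\[
\KL\big(\mathrm{Law}(G')\,\|\,\mathcal G(N,a/n)\big)\le\delta n .
\]
\end{proposition}

Since $n_0$ does not depend on $\pi$, we may let $\delta$ tend to zero slowly with $n$.

\begin{lemma}\label{lem-near-one}
If $s\le c_0(1-\rho)^2/8$, a monotone adversary achieves $\MI(\bm x;G')=o(n)$.
\end{lemma}

\begin{proof}
Since $\lambda\ge1$, we have $\epsilon\le\sqrt s\le1/10$. Given $\bm x$, the labels $\sigma_j$ are independent with $\pi_j=(1+\rho\bm x(j))/2$, and $h(\pi_j)\le8/(1-\rho)^2$. Apply Proposition~\ref{prop-steer} conditionally on $\bm x$. This gives
\[
\MI(\bm x;G')\le\E\,\KL\big(\mathrm{Law}(G'\mid\bm x)\,\|\,\mathcal G(n,a/n)\big)=o(n).\qedhere
\]
\end{proof}

For small $\rho$, Proposition~\ref{prop-tie} loses a power of $\lambda$. The following construction has no such loss.

\begin{lemma}\label{lem-small-rho}
There is a universal $C_1$ such that, if $\epsilon\le1/10$, $s\ge c_0/32$ and $\rho\le e^{-C_1s}$, a monotone adversary achieves $\MI(\bm x;G')=o(n)$.
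\end{lemma}

\begin{proof}
Use \eqref{eq-split} with a value of $\alpha$ to be chosen, and put $\bar\rho=\rho/\alpha$. Condition on $(\bm x,\sB_+,\sB_-)$. The labels in $\sC$ are then independent with $\E[\sigma_j]=\bar\rho\,\bm x(j)$. We leave the edges inside $\sB$ unchanged.

\emph{Edges between $\sC$ and $\sB$.} Let $\nu_\pm$ be the law of the neighborhood in $\sB$ of a vertex with label $\pm1$. Let $\Lambda=d\nu_+/d\nu_-$, and let $q$ be the total mass of $\nu_+\wedge\nu_-$. By Cauchy--Schwarz, $q$ is at least half the squared Hellinger affinity of $\nu_+$ and $\nu_-$. So \eqref{eq-sD} and \eqref{eq-affinity} give $q\ge e^{-2s}/3$ for large $n$. Assume for now that
\begin{equation}\label{eq-rhobar}
\bar\rho\le e^{-2s}/15 .
\end{equation}
Then $\xi:=2\bar\rho/(1-\bar\rho)\le q/2$. Define probability measures
\[
\nu'_\pm=(1+\xi)\nu_\pm-\frac\xi q\,(\nu_+\wedge\nu_-).
\]
The density $d\nu'_+/d\nu_+=1+\xi-(\xi/q)\min(1,\Lambda^{-1})$ lies in $[1/2,3/2]$. It is nondecreasing when a neighbor in $\sB_+$ is added or a neighbor in $\sB_-$ is removed.

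Harris's inequality says that increasing functions are nonnegatively correlated under a product measure. Hence $\nu'_+$ stochastically dominates $\nu_+$ in this order. By Strassen's theorem, a sample of $\nu_+$ can be turned into a sample of $\nu'_+$ by monotone changes. The same holds for $\nu_-$ and $\nu'_-$.

Apply this change independently to each flipped vertex of $\sC$. Write $\mathcal N_j$ for the resulting neighborhood of $j\in\sC$ in $\sB$. Its law does not depend on $\bm x(j)$, because
\[
(1+\bar\rho)\nu_++(1-\bar\rho)\nu'_-=(1+\bar\rho)\nu_-+(1-\bar\rho)\nu'_+ .
\]
Therefore $W_0=(\sB_+,\sB_-,G[\sB],(\mathcal N_j)_{j\in\sC})$ is independent of $\bm x$.

\emph{Edges inside $\sC$.} Given $(\bm x,W_0)$, the labels in $\sC$ are still independent, and $G[\sC]$ is a block model with these labels. Let $\pi_j$ be the conditional probability that $\sigma_j=1$. The odds $\pi_j/(1-\pi_j)$ are within a factor of $3$ of $\Lambda(\mathcal N_j)$. Thus $h(\pi_j)\le C(\Lambda^2+\Lambda^{-2})(\mathcal N_j)$.

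For integers $|k|\le4$, the moment $\E_{\nu_\pm}\Lambda^k$ is a product of at most $n$ factors of the form
\[
1+\frac{a^mb^{1-m}-ma-(1-m)b}n+O(n^{-2}),\qquad |m|\le5 .
\]
For $\epsilon\le1/10$ the numerator is at most $Cs$, by Taylor expansion in $\epsilon$. The law of $\mathcal N_j$ is at most $\frac32(\nu_++\nu_-)$. Hence, given $(\bm x,\sB_+,\sB_-)$, the variables $h(\pi_j)$ are independent, have bounded variance, and have mean at most $C_2e^{C_2s}$ for a universal $C_2\ge16$. Choose
\[
\alpha=\frac{c_0}{2sC_2e^{C_2s}}\le1 .
\]
Since $|\sC|=(\alpha+o(1))n$ with high probability, \eqref{eq-slack} holds on $\sC$ with high probability. Since $s\ge c_0/32$, the assumption $\rho\le e^{-C_1s}$ implies \eqref{eq-rhobar} when $C_1$ is a large enough universal constant.

When \eqref{eq-slack} holds, apply Proposition~\ref{prop-steer} inside $\sC$. Otherwise leave $G[\sC]$ unchanged; its divergence from $\mathcal G(|\sC|,a/n)$ is then $O(n)$ by convexity. We obtain
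\[
\MI(\bm x;G')\le\MI(\bm x;G'[\sC]\mid W_0)\le\E\,\KL\big(\mathrm{Law}(G'[\sC]\mid\bm x,W_0)\,\|\,\mathcal G(|\sC|,a/n)\big)=o(n).\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm-erase}]
Proposition~\ref{prop-tie} covers (ii). Assume (i). By Lemma~\ref{lem-near-one} we may suppose that $s>c_0(1-\rho)^2/8$, which forces $\log(e/\rho)>c_0/(8c_1)$. By taking $c_1$ small we make $\rho$ smaller than any prescribed constant. In particular,
\[
s>c_0/32\qquad\text{and}\qquad s\le2c_1\log(1/\rho).
\]
If $\epsilon\le1/10$, Lemma~\ref{lem-small-rho} applies once $c_1\le1/(2C_1)$. If $\epsilon>1/10$, then $\lambda<100s$. In that case, for small $c_1$,
\[
D+\tfrac32\log\lambda+4\le\tfrac52s+11\le\log(1/\rho),
\]
so (ii) holds.

Now apply the adversary to each layer with independent randomness. Given $\bm x$, the resulting graphs and $\bm Y$ are independent. Thus $\MI(\bm x;\bm G'_1,\dots,\bm G'_L)\le\sum_\ell\MI(\bm x;\bm G'_\ell)=o(n)$, and Lemma~\ref{lem-info}(a) completes the proof.
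\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-main}]
Take $c=\min(1/4,c_1/2)$. If $s\le c\Psi$, then either $Ls\le1/2$ or (i) holds. In the first case the adversary does nothing and Lemma~\ref{lem-info}(b) applies. In the second case Theorem~\ref{thm-erase} applies.
\end{proof}

\section{Robust estimators}\label{sec-upper}

Both estimators output a vector $\widehat{\bm x}\in\{\pm1\}^n$, and we take $\mathcal X=\widehat{\bm x}\widehat{\bm x}^\top$. The events on which they succeed do not depend on the adversary.

\subsection{The likelihood estimator and its guarantee}

\begin{proof}[Proof of Theorem~\ref{thm-one}]
Let $\mathcal L_G(\bm v)$ be the block model likelihood of a graph $G$ under labels $\bm v$. Let $\widehat{\bm x}$ maximize $\mathcal L_{G'}$ for the first layer. A monotone change cannot increase the ratio $\mathcal L_G(\bm v)/\mathcal L_G(\sigma)$, so $\mathcal L_G(\widehat{\bm x})\ge\mathcal L_G(\sigma)$.

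Suppose that $\bm v$ differs from $\sigma$ in $tn$ places, with $\rho/4\le t\le1/2$. The two labelings disagree on $t(1-t)n^2$ pairs. Markov's inequality for the square root of the likelihood ratio, together with \eqref{eq-affinity}, gives
\[
\Pb\big(\mathcal L_G(\bm v)\ge\mathcal L_G(\sigma)\big)\le\exp\big(-(D-o(1))\,t(1-t)n\big).
\]
There are at most $e^{nH(t)}$ such vectors, where $H$ is the binary entropy. Moreover,
\[
\frac{H(t)}{t(1-t)}=\frac{\log(1/t)}{1-t}+\frac{\log(1/(1-t))}t\le\log\frac1t+1+2\log2\le\log\frac1\rho+3.8\le D-0.2 .
\]
By a union bound, with high probability $\widehat{\bm x}$ is within Hamming distance $\rho n/4$ of $\pm\sigma$. Since $\langle\sigma,\bm x\rangle=(\rho+o(1))n$ with high probability, we get $|\langle\widehat{\bm x},\bm x\rangle|\ge(\rho/2-o(1))n$.
\end{proof}

\subsection{The tournament estimator and its guarantee}

Let $k=\lfloor n/10\rfloor$. For a function $f$ of $k\times k$ bipartite graphs, let $f_a$ and $f_b$ be its means when the edges are independent with probability $a/n$ and $b/n$, respectively.

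\begin{lemma}\label{lem-stat}
Suppose that $\lambda\ge1$ and $s\le10$. For large $n$ there is a function $f$ such that $f_a-f_b\ge c_2\sqrt s\,n$, with $c_2>0$ universal, and
\begin{equation}\label{eq-lip}
f(H)\le f(H')+|S|\quad\text{whenever every edge of $H\setminus H'$ meets the vertex set $S$.}
\end{equation}
\end{lemma}

\begin{proof}
Call a bipartite graph \emph{thin} if every left set $X$ and right set $X'$ span at most $b|X||X'|/n+\sqrt\lambda\,n$ edges. Let $f^0(H)$ be the least number of vertices whose edges must be removed to make $H$ thin. Subgraphs of thin graphs are thin, so $f^0$ satisfies \eqref{eq-lip}.

Let $H_t$ have independent edges with probability $1-e^{-t/n}$, and put $\varphi(t)=\E f^0(H_t)$. Suppose that $t\le\bar t$ for a constant $\bar t\ge1$. By Bernstein's inequality, the number of edges between $X$ and $X'$ differs from its mean by more than $\sqrt{\bar t}\,n$ with probability at most $2e^{-n}$. There are at most $4^k\le e^{n/7}$ choices of $(X,X')$, so with high probability no such deviation occurs.

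Define
\begin{equation}\label{eq-rates}
a_n=-n\log(1-a/n),\qquad b_n=-n\log(1-b/n),\qquad d_n=a_n-b_n .
\end{equation}
Taking $\bar t=\lambda$ shows that $H_{b_n}$ is thin with high probability. Hence $\varphi(b_n)=o(n)$.

Next let $K=\lceil10^5/\sqrt s\rceil$ and $t=b_n+Kd_n$. Since $d_n\to2\sqrt{s\lambda}$, we have $t-b\ge2\cdot10^5\sqrt\lambda-o(1)$, and we may take $\bar t=448^2\lambda$. With high probability, any $X,X'$ of size at least $k/2$ span at least
\[
b|X||X'|/n+(500-448-o(1))\sqrt\lambda\,n
\]
edges of $H_t$. Thus $f^0(H_t)>k/2$ with high probability, and $\varphi(b_n+Kd_n)\ge n/20-o(n)$.

Finally, average over independent added noise:
\[
f(H)=\frac1K\sum_{j=0}^{K-1}\E f^0(H\cup H_{jd_n}).
\]
Property \eqref{eq-lip} passes to $f$. The union of independent copies of $H_t$ and $H_{t'}$ has the law of $H_{t+t'}$, so the difference of means telescopes:
\[
f_a-f_b=\frac{\varphi(b_n+Kd_n)-\varphi(b_n)}K\ge\frac n{25K}\ge\frac{\sqrt s\,n}{5\cdot10^6}.\qedhere
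\]
\end{proof}

Call $\bm v\in\{\pm1\}^n$ \emph{balanced} if $|\sum_i\bm v(i)|\le n/20$. Call two balanced vectors \emph{far} if $|\langle\bm v,\bm v'\rangle|\le n/2$. For far $\bm v,\bm v'$, both of the sets
\[
\{i:\bm v(i)=1,\ \bm v'(i)=1\},\qquad\{i:\bm v(i)=1,\ \bm v'(i)=-1\}
\]
have at least $n/10$ elements. Let $G[\bm v,\bm v']$ be the bipartite subgraph of $G$ between their first $k$ elements. Its pairs lie inside a community of $\bm v$ and across the communities of $\bm v'$. We say that $\bm v$ \emph{beats} $\bm v'$ if
\[
\sum_{\ell=1}^Lf\big(\bm G'_\ell[\bm v,\bm v']\big)>\frac{L(f_a+f_b)}2 .
\]
The estimator $\widehat{\bm x}$ is any balanced vector that beats every balanced vector far from it. If none exists, the output is arbitrary.

\begin{proposition}\label{prop-tour}
If $s\le10$ and $c_2\sqrt s>2\big(L^{-1/2}+1-\rho\big)$, then with high probability $|\langle\widehat{\bm x},\bm x\rangle|>n/2$.
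\end{proposition}

\begin{proof}
Let $V_\ell$ be the set of flipped vertices in layer $\ell$. With high probability $\bm x$ is balanced and $\sum_\ell|V_\ell|\le(1-\rho)Ln$. Obtain $\bm G^0_\ell$ from $\bm G_\ell$ by resampling all pairs that meet $V_\ell$ according to the labels $\bm x$. Given $\bm x$, these graphs are independent block models with labels $\bm x$.

Let $\bm v$ be far from $\bm x$. On pairs that avoid $V_\ell$, the adversary can only add edges to $\bm G^0_\ell[\bm x,\bm v]$ and can only delete edges from $\bm G^0_\ell[\bm v,\bm x]$. By \eqref{eq-lip},
\[
f(\bm G'_\ell[\bm x,\bm v])\ge f(\bm G^0_\ell[\bm x,\bm v])-|V_\ell|,\qquad
f(\bm G'_\ell[\bm v,\bm x])\le f(\bm G^0_\ell[\bm v,\bm x])+|V_\ell| .
\]
The sums over $\ell$ of the two values of $f$ on the right have means $Lf_a$ and $Lf_b$. Each sum is a function of $Lk$ independent rows, and changing one row changes it by at most one. By McDiarmid's inequality, each deviates from its mean by more than $\sqrt L\,n$ with probability at most $2e^{-20n}$.

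Take a union bound over $\bm v$. The hypothesis gives $L(f_a-f_b)/2>\sqrt L\,n+(1-\rho)Ln$. So with high probability $\bm x$ beats every far vector and no far vector beats $\bm x$. The first fact shows that a vector $\widehat{\bm x}$ as required exists. The second shows that it is not far from $\bm x$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-main}]
Let $s\ge C\Psi$ with $C$ large. If $\rho<1/2$, then $D\ge s/2\ge(C/8)\log(e/\rho)\ge\log(1/\rho)+4$. If $\rho\ge1/2$ and $s\ge10$, then $D\ge5\ge\log(1/\rho)+4$. In both cases Theorem~\ref{thm-one} applies. In the remaining case $s<10$ and $s\ge C(1/L+(1-\rho)^2)$, so Proposition~\ref{prop-tour} applies.
\end{proof}

\section{Analysis of the steering adversary}\label{sec-steer}

We now prove Proposition~\ref{prop-steer}. All estimates in this section are uniform in $N\le n$ and in $\pi$ satisfying \eqref{eq-slack}. With the notation of \eqref{eq-rates}, put
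\[
\kappa=\frac{b_n}{2n},\qquad y=\frac{2d_n}{b_n}\longrightarrow\frac{4\epsilon}{1-\epsilon}.
\]
Then $\kappa y=d_n/n$. Since $\epsilon\le1/10$, for large $n$ we have
\begin{equation}\label{eq-y}
y\le\tfrac12,\qquad b_n,d_n\le\lambda,\qquad y^2b_n/2\le9s .
\end{equation}
Fix $r\in(0,1/4)$ and an integer $T>2\lambda/r$, both to be chosen later, and put $t_k=k/T$.

\subsection{The construction}

A \emph{configuration} assigns a finite subset of the time interval $[0,1]$ to each of the following objects:
\begin{itemize}
\item a \emph{slot} $(j,i)$ for every ordered pair in $[N]^2$, including $i=j$;
\item a \emph{reserve} $\{i,j\}$ for every unordered pair with $i\ne j$.
\end{itemize}
The slots $(j,\cdot)$ form \emph{row} $j$. The graph $G'$ of a configuration has the edge $\{i,j\}$, for $i\ne j$, if there is a point on $(i,j)$, $(j,i)$ or $\{i,j\}$. Under the reference law $\Qb$, these sets are independent Poisson processes, with rate $\kappa$ on slots and rate $d_n/n$ on reserves. Each pair has total rate $a_n/n$, so $G'\sim\mathcal G(N,a/n)$ under $\Qb$.

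\medskip
\noindent{\bf Beliefs.} Given $\sigma$ and a configuration, we define a probability vector $M_j(t)$ on $\{\pm1\}$ for each vertex. Initially it gives mass $\pi_j$ to $+1$. Let $m_j(t)$ be its smaller entry.

At time $t_k$, vertex $i$ \emph{announces} the smallest power of $1/2$ that is at least $\max(m_i(t_k),r)$. Write $\widehat m_i$ for the announcement in force on $(t_k,t_{k+1}]$, and set
\begin{equation}\label{eq-theta}
\theta_{ji}(t)=\min\Big\{1,\ \frac{8\,(m_j(t-)-r)_+}{\widehat m_i}\Big\}.
\end{equation}
Let $e_{\pm1}$ denote the two point masses. The beliefs evolve by
\begin{equation}\label{eq-dyn}
\begin{aligned}
M_j&\ \longmapsto\ M_j+y\theta_{ji}\,(e_{\sigma_i}-M_j)&&\text{at a point of the slot }(j,i),\\
\frac{dM_j}{dt}&=-\kappa y\sum_{i}\theta_{ji}\,(e_{\sigma_i}-M_j)&&\text{between points}.
\end{aligned}
\end{equation}
The vector field is Lipschitz and vanishes when $m_j\le r$. A jump reduces $m_j$ by at most a factor of two. Thus $M_j$ is constant if $m_j(0)\le r$, and otherwise $m_j\ge r/2$ at all times. The reserves do not affect the beliefs.

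\medskip
\noindent{\bf The tilted law.} Let $v_j=M_j(\sigma_j)$ be the belief of $j$ in its true label. Let $v_{ji}$ be the value it would take after a point on $(j,i)$. Under $\Pb_\sigma$, the reserves keep their law and the slot $(j,i)$ has predictable intensity $\kappa\psi_{ji}$, where
\begin{equation}\label{eq-psi}
\psi_{ji}=\frac{v_{ji}}{v_j}=1-y\theta_{ji}+\frac{y\theta_{ji}}{v_j}\,\mathbf 1_{\{\sigma_i=\sigma_j\}}\le1+\frac8r .
\end{equation}
The likelihood formula for point processes with bounded intensities \cite[Chapter VI]{Bre81} says that $d\Pb_\sigma/d\Qb$ is the product of the values of $\psi$ at all slot points, multiplied by $\exp(-\kappa\int_0^1\sum_{j,i}(\psi_{ji}-1)\,dt)$. By \eqref{eq-dyn}, $v_j$ is multiplied by $\psi_{ji}$ at a point of $(j,i)$. Between points, $\log v_j$ has derivative $-\kappa\sum_i(\psi_{ji}-1)$. Hence $d\Pb_\sigma/d\Qb=\prod_jv_j(1)/v_j(0)$.

Let $\Pb$ be the mixture of the laws $\Pb_\sigma$ under the prior on $\sigma$. The prior weight of $\sigma$ is $\prod_jv_j(0)$, so
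\begin{equation}\label{eq-LR}
\mathcal L:=\frac{d\Pb}{d\Qb}=\sum_\sigma\prod_{j=1}^NM^\sigma_j(1)(\sigma_j),
\end{equation}
where the superscript indicates the labeling used in \eqref{eq-dyn}.

\medskip
\noindent{\bf The adversary.} Call a pair \emph{paid} at time $t$ if $\theta_{ij}(t)+\theta_{ji}(t)\ge1$. Obtain $\Pb^*_\sigma$ from $\Pb_\sigma$ by switching off the reserve of each crossing pair whenever that pair is unpaid. Let $\Pb^*$ be the corresponding mixture.

\begin{lemma}\label{lem-mono}
There is a randomized monotone change $(\sigma,G)\mapsto G'$ whose output, given $\sigma$, has the law of the graph of a configuration drawn from $\Pb^*_\sigma$.
\end{lemma}

\begin{proof}
Consider the total intensity of a pair under $\Pb^*_\sigma$. For an internal pair, $\psi\ge1$ on both slots, so the total is at least $a_n/n$. For a paid crossing pair it is at most $2\kappa-\kappa y+d_n/n=b_n/n$. For an unpaid crossing pair it is at most $2\kappa=b_n/n$.

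Give each pair an independent unit-rate Poisson process on $[0,1]\times[0,\infty)$. Construct $\Pb^*_\sigma$ forward in time by stacking the three intensities of the pair and retaining the points below their sum. Each retained point is assigned to the strip that contains it. The slots $(j,j)$ use separate Poisson processes.

Let $G$ contain an internal pair if its process has a point below height $a_n/n$, and a crossing pair if its process has a point below height $b_n/n$. Then $G$ is the required block model. Every internal edge of $G$ lies in $G'$, and every crossing edge of $G'$ lies in $G$. The adversary samples $G'$ from its conditional law given $(\sigma,G)$.
\end{proof}

\subsection{The second moment}

\begin{lemma}\label{lem-second}
We have $\log\E_\Qb[\mathcal L^2]=O_{r,T}(\log n)$.
\end{lemma}

\begin{proof}
A \emph{type} consists of a label and a list of $T$ possible announcements. The set $\mathcal T$ of types is finite, and its size depends only on $r$ and $T$.

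For an arbitrary $\tau\in\mathcal T^N$, run \eqref{eq-dyn} for vertex $j$, reading $\sigma_i$ and $\widehat m_i$ from $\tau_i$ for every $i$. Call the result $M_j^\tau$. Define a probability distribution $w_j^\tau$ on $\mathcal T$ as follows: the announcements are those produced by $M_j^\tau$, and the label is drawn from $M_j^\tau(1)$. For fixed $\tau$, this distribution depends only on row $j$ of the configuration.

Fix $\sigma$ and the configuration. By induction over $t_0,t_1,\dots,t_{T-1}$, exactly one choice of announcements in $\tau$ agrees with the announcements that it produces. Therefore \eqref{eq-LR} becomes
\[
\mathcal L=\sum_{\tau\in\mathcal T^N}\prod_jw_j^\tau(\tau_j).
\]
The rows are independent under $\Qb$, so
\begin{equation}\label{eq-second}
\E_\Qb[\mathcal L^2]=\sum_{\tau,\tau'}\prod_j\E_\Qb\big[w_j^\tau(\tau_j)\,w_j^{\tau'}(\tau'_j)\big].
\end{equation}

Let $\mathbf n$ be the table counting how often each element of $\mathcal T^2$ occurs among the pairs $(\tau_i,\tau'_i)$. The $N$ slots of row $j$ are identically distributed, and the slot $(j,i)$ enters the two evolutions only through $(\tau_i,\tau'_i)$. Hence the probability distribution $\E_\Qb[w_j^\tau\otimes w_j^{\tau'}]$ on $\mathcal T^2$ depends on $(\tau,\tau')$ only through $\mathbf n$. Denote it by $\zeta_j^{\mathbf n}$.

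The terms of \eqref{eq-second} with a given table $\mathbf n$ sum to at most
\[
\sum_{\tau,\tau'}\prod_j\zeta_j^{\mathbf n}(\tau_j,\tau'_j)=1 .
\]
There are at most $(n+1)^{|\mathcal T|^2}$ tables, which proves the lemma.
\end{proof}

\subsection{Almost every pair is paid}

In this subsection $\sigma$ is drawn from its prior and the configuration from $\Pb_\sigma$. Put $R=c_0/s$.

\begin{lemma}\label{lem-potential}
With probability $1-o(1)$, we have $\frac1n\sum_jm_j(t)^{-2}\le4R$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $J=\{j:m_j(0)>r\}$, and put $g(v)=h(v)/v$. Define
\[
\Phi(t)=\frac1n\sum_{j\in J}g(v_j(t))+\frac1n\sum_{j\notin J}h(\pi_j).
\]
Then $\Phi(t)\ge\frac1n\sum_jm_j(t)^{-2}$. For $j\in J$, the variables $g(v_j(0))$ are independent, are bounded in terms of $r$, and have mean $2h(\pi_j)$. So \eqref{eq-slack} and Chebyshev's inequality give $\Phi(0)\le2R+o(1)$ with high probability.

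Condition on $\sigma$. By \eqref{eq-dyn} and \eqref{eq-psi}, the drift of $g(v_j)$ for $j\in J$ is
\[
\kappa\sum_i\Big[\frac{v_{ji}}{v_j}\big(g(v_{ji})-g(v_j)\big)-g'(v_j)(v_{ji}-v_j)\Big]
=\frac\kappa{v_j}\sum_i\Big[h(v_{ji})-h(v_j)-h'(v_j)(v_{ji}-v_j)\Big].
\]
Between $v_j$ and $v_{ji}$ we have $\min(v,1-v)\ge m_j/2$, and hence $h''\le192\,m_j^{-4}$. By \eqref{eq-theta},
\[
|v_{ji}-v_j|\le y\theta_{ji}\le8y\,m_j/\widehat m_i .
\]
Also $\widehat m_i\ge m_i(t_k)$ on $(t_k,t_{k+1}]$. Taylor's theorem and \eqref{eq-y} now bound the drift on this interval by
\[
6144\,y^2\,\frac{m_j^{-2}}{v_j}\,\kappa\sum_i\widehat m_i^{-2}
\le6144\,\frac{y^2b_n}2\,g(v_j)\,\Phi(t_k)\le60000\,s\,g(v_j)\,\Phi(t_k).
\]
Until $\Phi$ first reaches $4R$, its drift is therefore at most $60000\,s\,(4R)^2\le R$, by the choice of $c_0$.

The martingale part of $\Phi$ has jumps of size $O_r(1/n)$, which occur at total rate $O_r(n)$. By Doob's inequality its supremum tends to zero in probability. So with high probability the stopped process stays below $3R+o(1)$, and it never reaches $4R$.
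\end{proof}

\begin{lemma}\label{lem-unpaid}
We have
\[
\KL(\Pb^*\|\Pb)\le\lambda n\Big(16r^2R+\frac{\lambda(1+8/r)}T+o(1)\Big).
\]
\end{lemma}

\begin{proof}
The labels and slots have the same joint law in the two constructions. Given these, switching off part of a Poisson process costs relative entropy equal to the removed mass. By data processing,
\begin{equation}\label{eq-KLunpaid}
\KL(\Pb^*\|\Pb)\le\frac{d_n}n\int_0^1\E\big[\#\{\text{unpaid pairs at time }t\}\big]\,dt .
\end{equation}

Fix $t\in(t_k,t_{k+1})$. Call $i$ \emph{low} if $m_i(t)<2r$, and \emph{stale} if $m_i(t)<m_i(t_k)/2$. Suppose that $i$ is neither, and that $m_j(t)\ge m_i(t)$. Then
\[
\widehat m_i\le2\max(m_i(t_k),r)\le4m_i(t)\le4m_j(t)\le8(m_j(t)-r).
\]
Thus $\theta_{ji}(t)=1$ almost surely. It follows that every unpaid pair contains a low or stale vertex.

On the event of Lemma~\ref{lem-potential}, there are at most $16r^2Rn$ low vertices. A stale vertex must have $m_i(t_k)>r$. Between points its belief moves at speed at most $\kappa yN\le\lambda$, and $\lambda/T<r/2$. So its row must contain a point in $(t_k,t]$. By \eqref{eq-psi}, this has probability at most $\lambda(1+8/r)/T$. Each vertex lies in at most $n$ pairs, and substitution in \eqref{eq-KLunpaid} finishes the proof.
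\end{proof}

\subsection{Proof of Proposition~\ref{prop-steer}}

Use the adversary of Lemma~\ref{lem-mono}. The variational formula for relative entropy gives
\[
\E_{\Pb^*}[\log\mathcal L]\le\KL(\Pb^*\|\Pb)+\log\E_\Pb[\mathcal L],
\]
and $\E_\Pb[\mathcal L]=\E_\Qb[\mathcal L^2]$. By data processing,
\[
\KL\big(\mathrm{Law}(G')\,\|\,\mathcal G(N,a/n)\big)\le\KL(\Pb^*\|\Qb)\le2\,\KL(\Pb^*\|\Pb)+\log\E_\Qb[\mathcal L^2].
\]
Choose $r$ small and then $T$ large, depending only on $(\lambda,\epsilon,\delta)$. By Lemmas~\ref{lem-second} and~\ref{lem-unpaid}, the right side is at most $\delta n$ for all large $n$. \qed

\appendix
\section{Supplementary proofs in Section~\ref{sec-lower}}\label{sec-app}

\begin{proof}[Proof of Lemma~\ref{lem-info}]
We use the usual passage from second moments to non-reconstruction; compare \cite{BMNN16}. Suppose that, given $\bm x$, data $U$ have density $\mathcal L_{\bm x}$ with respect to a law $\Qb$, and that for a constant $\vartheta<1$,
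\begin{equation}\label{eq-subG}
\E_\Qb[\mathcal L_{\bm x}\mathcal L_{\bm x'}]\le\exp\big(\vartheta\langle\bm x,\bm x'\rangle^2/(2n)\big).
\end{equation}
Fix $t>0$. We claim that every estimator based on $U$ has correlation at least $t$ with probability $e^{-\Omega(n)}$, uniformly over estimators.

Let $\bm x,\bm x'$ be independent posterior samples, and let $\mathcal A=\{\langle\bm x,\bm x'\rangle^2\ge t^2n^2/2\}$. Put $\mathcal L=\E_{\bm x}\mathcal L_{\bm x}$ and $\beta=(1-\vartheta)t^2/8$. The event $\{\mathcal L\le e^{-\beta n}\}$ has planted probability at most $e^{-\beta n}$. For independent uniform vectors, the inner product equals $m$ with probability at most $e^{-m^2/(2n)}$. Hence
\[
\Pb(\mathcal A)\le e^{-\beta n}+e^{\beta n}(n+1)e^{-(1-\vartheta)t^2n/4}=e^{-\Omega(n)}.
\]
Let $\mathcal E$ be the event that the correlation is at least $t$. Then $\|\E[\bm x\bm x^\top\mid U,\mathcal E]\|_{\rm F}\ge tn$. Two posterior samples conditioned on $\mathcal E$ therefore satisfy $\E\langle\bm x,\bm x'\rangle^2\ge t^2n^2$, and they lie in $\mathcal A$ with probability at least $t^2/2$. So $\Pb(\mathcal A)\ge(t^2/2)\,\Pb(\mathcal E)^2$, which proves the claim.

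For (b), give the estimator $U=(\bm z_\ell,\bm G_\ell)_{\ell\le L}$. Under $\Qb$ the $\bm z_\ell$ keep their law, and the graphs are independent samples of $\mathcal G(n,\lambda/n)$. The left side of \eqref{eq-subG} equals
\[
\prod_{i<j}\Big(1+\frac s{n-\lambda}\,\bm x(i)\bm x(j)\bm x'(i)\bm x'(j)\Big)^L .
\]
Thus \eqref{eq-subG} holds for large $n$ with any $\vartheta\in(Ls,1)$.

For (a), choose $\iota>0$ with $\vartheta=(1+\iota)^2\mu^2/\gamma<1$. Condition on $\|\bm u\|^2\le(1+\iota)p$, which fails with probability $e^{-\Omega(n)}$. Take $U=\bm Y$, and let $\Qb$ be the law of $\bm Z$. As in \cite[Appendix A.1]{GHL26}, the left side of \eqref{eq-subG} is
\[
\E\exp\Big(\frac\mu n\langle\bm x,\bm x'\rangle\langle\bm u,\bm u'\rangle\Big).
\]
The inner product $\chi$ of two independent uniform unit vectors in $\mathbb R^p$ satisfies $\E e^{w\chi}\le e^{w^2/(2p)}$. This gives \eqref{eq-subG}.

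Consequently, if $W$ is replaced by an independent copy, then $\mathcal E$ has probability $e^{-\Omega(n)}$. The relative entropy of the true law of $(\bm x,\bm Y,W)$ from this modified law is $\MI(\bm x;W)$. Data processing for the indicator of $\mathcal E$ gives
\[
\Pb(\mathcal E)\le\frac{\MI(\bm x;W)+\log2}{\Omega(n)}=o(1).
\]
Since $t>0$ was arbitrary, the lemma follows.
\end{proof}

\end{document}
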